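# WHEN GENERATORS FEED THEIR SUCCESSORS: A CODIMENSION LAW FOR HIDDEN REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A released generative model can keep supplying training data long after it has been replaced. We study sequential density estimation in which each sample is real with a known, fixed probability $\rho\in(0,1)$. Otherwise it comes from an earlier model, secretly chosen by an adversary that knows the target. With disclosed sources, regular parametric families have cumulative Kullback–Leibler loss $O(\log T)$. We prove that hidden sources make the loss polynomial, with an exponent governed by the *codimension* $m$: the number of parameters the learner can deploy beyond those of the target family. For smooth families of positive distributions on a finite alphabet that satisfy a transversality condition, the minimax loss is $\Theta(T^{1/(m+2)})$. For every regular finite-dimensional deployment family, on any sample space, it is $\Omega(T^{1/(m+4)-\varepsilon})$ for all $\varepsilon>0$. Gaussian mean estimation shows that the constant 4 cannot be lowered. Finally, the polynomial cost disappears if each model may emit its own tag with vanishing probability. The loss is then $O(\log^2T)$ for compact smooth submodels of exponential families. It has the clean-data order for classes of densities that are bounded above and below and have polynomial entropy.

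## 1 INTRODUCTION

Training on generated data can degrade a generative model (Shumailov et al., 2024), and a steady supply of real data is the usual remedy (Bertrand et al., 2024; Gerstgrasser et al., 2024). Minimax theory supports this remedy. For discrete distributions, Kanabar & Gastpar (2026a) show that a constant real fraction gives the same order of error as knowing which samples are real. In their model, new synthetic samples come from the latest estimate, so the learner can subtract their contribution. A public corpus instead contains the output of many earlier models in unknown proportions. *Does a constant supply of real data still suffice, and what must a learner build into its models if it does not?*

Dmitriev et al. (2026) introduced an adversary that replays a learner's past classifiers. Anonymous (2027) added stochastic predictions, independent audits, and a loss charged to every deployment. For thresholds, that paper found a critical audit rate of $1/2$ and showed that a learner must give up accuracy to keep its later feedback informative. It also showed that disclosing the replay source removes this cost. We carry that protocol over to generative learning and ask how far a learner can produce the missing source information itself.

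A coin already shows the difficulty. Once two different coins have been released, the adversary can offset a small change in the target by changing their proportions. Further samples then say nothing about the remaining error, however large $\rho<1$ is. The learner can postpone this by moving its models in directions that no target uses, since these displacements reveal the proportions. Our results determine what such directions are worth.

1. **A sharp law in the codimension.** Under a transversality condition, $m$ spare parameters give loss $O(T^{1/(m+2)})$. This is optimal for every fixed $\rho\in(0,1)$ whenever the deployed densities are affine in their parameters (Theorem 3.1). That case includes unrestricted learners on a finite alphabet (Corollary 3.2).
2. **No regular finite-dimensional family avoids polynomial loss.** Curvature of the deployment family also helps to identify sources, but it is worth at most two spare parameters. The loss is always $\Omega(T^{1/(m+4)-\varepsilon})$ (Theorem 3.3). For $m=0$, Gaussian location families approach this exponent as their dimension grows (Proposition 3.4).
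3. **Rare tags remove the polynomial cost.** Let each model emit its own tag with probability proportional to a bound on its squared error. For bounded density classes, this recovers the usual entropy bound up to an additive $O(\log^2T)$, at every fixed $\rho>0$ (Theorem 4.1).

## 2 Generative Replay and Deployment Loss

**Interaction and feedback.** The learner knows a target class $\mathcal P$, a deployment class $\mathcal Q$, the horizon $T$, and the audit rate $\rho$. Both classes consist of distributions on a space $\mathcal Y$. A target $P^*\in\mathcal P$ is fixed in advance, independently of the learner's random seed.

On round $t$ the learner deploys $Q_t\in\mathcal Q$ and then receives one sample. The first sample is $Y_1\sim P^*$. For $t\ge2$, the adversary picks a distribution $\lambda_t$ on $\{1,\dots,t-1\}$, using the target, the deployments, the past samples, and its own randomness. A source $S_t\sim\lambda_t$ is drawn. An independent audit then returns a fresh sample from $P^*$ with probability $\rho$, and one from $Q_{S_t}$ otherwise. Thus

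$$Y_t\sim\rho P^*+(1-\rho)\sum_{s<t}\lambda_t(s)Q_s .$$

Only $Y_t$ is observed. This is the protocol of Anonymous (2027), with a random target output and no inputs.

**Objective.** The cumulative deployment loss and its minimax value are

$$L_T=\sum_{t=1}^T\mathrm{KL}(P^*\|Q_t),\qquad \mathcal R_T=\inf_{\mathsf{Alg}}\ \sup_{P^*,\,\mathsf{Adv}}\ \mathbb E L_T .$$

**Regular pairs.** Let $\mathcal Q=\{F_z:z\in Z\}$, where $Z\subseteq\mathbb R^{d+m}$ is open, $d\ge1$, $m\ge0$, and $F_z$ has a positive density $f_z$ with respect to a measure $\mu$. Let $\mathcal P=\{F_{g(\theta)}:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The map $g$ is $C^2$ near $\Theta$, takes values in $Z$, and is injective on $\Theta$ with injective derivative $\dot g$. In particular, it is bi-Lipschitz on $\Theta$. The pair is *regular of codimension $m$* if the following conditions hold.

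- **(R1)** Some statistic $\tau$ satisfies $\mathbb E_{F_z}\tau=z$ for all $z$. Each moment of $\|\tau\|$ is bounded on compact subsets of $Z$.
- **(R2)** For each compact $Z_0\subset Z$ there are $c,C>0$ such that, for $z\in Z_0$,
$$\mathrm{KL}(F_z\|F_a)\ge c\min\{1,\|z-a\|^2\}\ \ (a\in Z),\qquad \mathrm{KL}(F_z\|F_a)\le C\|z-a\|^2\ \ (a\in Z_0).$$
- **(R3)** On some open ball $U\subseteq Z$ around the image of an interior point of $\Theta$, the maps $z\mapsto f_z(y)$ are $C^2$ and
$$\sup_{z,z'\in U}\int\frac{\|\nabla f_z\|^2+\|\nabla^2f_z\|^2}{f_{z'}}\,d\mu<\infty .$$

Every minimal exponential family with open natural parameter space satisfies these conditions in its mean parametrization. We use "exponential family" in this sense. The pair is *flat* if $z\mapsto f_z$ is affine, as it is when $\mathcal Q$ contains all positive distributions on a finite alphabet.

The pair is *transversal* if $m=0$, or if some $z^\circ\in Z$ lies on no tangent space of the target family:

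$$z^\circ-g(\theta)\notin\operatorname{range}\dot g(\theta)\qquad\text{for all }\theta\in\Theta .$$

This holds whenever $g$ is affine. It also holds for any $g$ once $\Theta$ is restricted to a sufficiently small ball.

Asymptotic statements concern $T\to\infty$. Unless stated otherwise, constants may depend on the pair, on $\rho$, and on $\varepsilon$ where it appears.

## 3 The Cost of Unidentified Sources

### 3.1 The Codimension Law

If $S_t$ were disclosed, the learner could average the unbiased estimates $(\tau(Y_t)-(1-\rho)z_{S_t})/\rho$, where $Q_s=F_{z_s}$, and project onto $g(\Theta)$. Its expected loss would be $O(1/t)$ on round $t$ and $O(\log T)$ in total. This is the classical order for clean data (Rissanen, 1984; Clarke & Barron, 1990). Hiding the source changes it.

**Theorem 3.1** (Codimension law). *Fix a regular pair of codimension $m$ and $\rho\in(0,1)$.*

*(i) If the pair is transversal, then $\mathcal R_T=O(T^{1/(m+2)})$.*

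*(ii) If the pair is flat, then $\mathcal R_T=\Omega(T^{1/(m+2)})$.*

**Corollary 3.2** (Finite alphabets). *Let $\mathcal Y$ be finite, and let the learner deploy arbitrary distributions. Let $\mathcal P$ be a transversal $d$-dimensional family of positive distributions, parametrized as in Section 2. For every fixed $\rho\in(0,1)$,*

$$\mathcal R_T=\Theta\big(T^{1/(|\mathcal Y|-d+1)}\big).$$

*Transversality is automatic if $\mathcal P$ lies in a $d$-dimensional exponential family or a $d$-dimensional affine space.*

*Proof.* A deployment with a zero probability has infinite loss. We may therefore take $\mathcal Q$ to be the open simplex, which is flat with $m=|\mathcal Y|-1-d$. For an exponential family with sufficient statistics $s_1,\dots,s_d$, the point mass at $y$ lies on a tangent space only if $\mathbf 1_{\{y\}}\in\operatorname{span}(1,s_1,\dots,s_d)$. When $m\ge1$, this fails for some $y$. By compactness of $\Theta$, a positive distribution close to that point mass serves as $z^\circ$. □

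*Remark 3.1* (**Examples and scope**). Learning a distribution from a full-dimensional compact convex subset of the open simplex costs $\Theta(\sqrt T)$. Learning $\mathrm{Binomial}(k,\theta)$ with $\theta\in[1/4,3/4]$ costs $\Theta(T^{1/(k+1)})$. There is no critical audit rate in $(0,1)$. In fact, the proof of part (ii) gives the same constant for all $\rho>0$ with $1-\rho\ge CT^{-1/(2m+4)}$, where $C$ depends only on the pair. A vanishing fraction of replay thus already imposes the full cost.

In a curved family, a mixture of earlier models usually lies outside the family, and this can expose its weights. The next result limits that advantage.

**Theorem 3.3** (All regular deployment families). *For every regular pair of codimension $m$, every $\rho\in(0,1)$, and every $\varepsilon>0$,*

$$\mathcal R_T=\Omega\big(T^{1/(m+4)-\varepsilon}\big).$$

**Proposition 3.4** (The constant 4 cannot be lowered). *Fix $d\ge2$ and $\rho\in(0,1)$. Let $\mathcal Q=\{N(z,I_d):z\in\mathbb R^d\}$ and $\mathcal P=\{N(z,I_d):\|z\|\le1\}$, so that $m=0$. Then, for some constant $C$,*

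$$\mathcal R_T=O\big(T^{d/(4d-1)}\log^CT\big).$$

Since $d/(4d-1)\to1/4$, the best exponent valid for all regular pairs without spare parameters is exactly $1/4$.

### 3.2 Where the Exponent Comes From

**Each spare direction permits one more update.** Let $B$ be the loss allowed per stage. The learner keeps its first model for $B$ rounds and obtains squared error $1/B$. It can keep its second model for $B^2$ rounds, its third for $B^3$ rounds, and so on.

Each of its first $m$ models is displaced from the target family in a new normal direction, by about its own estimation error. This changes the loss by only a constant factor. The normal components of the data then determine the proportions of the first $m+1$ models accurately enough to subtract them. The last model has squared error $B^{-(m+1)}$. Balancing $B$ against $TB^{-(m+1)}$ gives $B=T^{1/(m+2)}$ (Appendix A).

**Each improvement uses up a direction.** By varying its mixture weights, the adversary can cancel small changes of the target along differences of earlier deployments. If these differences nearly span a tangent direction, the target's position in that direction stays hidden. Otherwise the target is unlikely to lie close to the affine hull of those deployments. To improve, the learner must leave that hull, which adds a new difference. After $m+1$ such steps the span meets the tangent space (Appendices B and C).

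**Curvature requires a volume argument.** In a curved family, cancellation leaves a second-order error, and nearly dependent differences amplify it. Appendix D therefore replaces the dimension count by a determinant. A learner with loss of order at most $B$ must increase this determinant by roughly a factor $B$ for each factor $B$ gained in squared accuracy. A single direction can contribute only about $B$, so $m+1$ directions again become usable by the adversary.

## 4 Can the Learner Identify Its Own Sources?

The lower bounds suggest that the learner needs a growing number of ways to mark its models. Rare tags provide them. A *tag* is an output symbol reserved for one model.

Suppose $\mathcal P$ has densities with respect to a probability measure $\nu$. In this section, $\|\cdot\|$ is the $L^2(\nu)$ norm. Assume that, for some $b\ge1$,

$$p\le b,\qquad \mathrm{KL}(P\|P')\le b\|p-p'\|^2\qquad\text{for all }P,P'\in\mathcal P. \tag{1}$$

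Let $H(\epsilon)$ be such that every set $\{p\in\mathcal P:\|p-p'\|\le\epsilon\}$ with $p'\in\mathcal P$ contains an $\epsilon/4$-net of itself with at most $e^{H(\epsilon)}$ elements. Put $\epsilon_j=\sqrt{2b}\,2^{-j}$ and $\alpha_j=4^{-j}/2$.

**Theorem 4.1** (Learning with rare tags). *Assume (1), and let $T\ge2$, $J\ge1$, and $\rho\in(0,1]$. There is a learner that deploys only distributions $(1-\alpha_j)P_j+\alpha_j\delta_{\perp_j}$, with $P_j\in\mathcal P$ and $0\le j\le J$, and satisfies*

$$\mathbb EL_T\le C_b\Big(T\epsilon_J^2+\rho^{-2}\sum_{j<J}\big(H(\epsilon_j)+\log T\big)\Big)$$

*for every target and adversary. Here $C_b$ depends only on $b$, and $\perp_0,\dots,\perp_J$ are new symbols. If $\mathcal Y$ is infinite with measurable singletons, they can instead be chosen inside $\mathcal Y$.*

**Corollary 4.2** (Parametric and nonparametric classes). *Fix $\rho\in(0,1]$ and allow $O(\log T)$ tags.*

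*(i) If $\mathcal P$ is the target class of a regular pair whose $\mathcal Q$ is an exponential family, the minimax loss with tags is $O(\log^2T)$.*

*(ii) If all densities in $\mathcal P$ lie in $[1/b,b]$ and its $L^2(\nu)$ metric entropy is $\Theta(\epsilon^{-s})$ for some $s>0$, the minimax loss with tags is $\Theta(T^{s/(s+2)})$, as it is without replay.*

*Remark 4.1* (**Why rare tags suffice**). A source with error $\epsilon$ biases a normalized statistic by $O(\epsilon)$. A tag of probability $\alpha$ can cancel this bias while adding variance $O(\epsilon^2/\alpha)$. Taking $\alpha\asymp\epsilon^2$ keeps the variance bounded and adds only $O(\epsilon^2)$ to the loss. For a Gaussian mean in the unit ball, this is the difference between $\Omega(T^{1/4-\varepsilon})$ for learners that release only distributions $N(z,I_d)$ and $O(\log^2T)$ with tags. Appendix F gives the proofs.

## 5 Related Work

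**Replay adversaries.** Dmitriev et al. (2026) study replay of binary labels, and Racca et al. (2026) study replay in language generation in the limit. The closest predecessor is Anonymous (2027). We take from it the protocol, the deployment objective, and the lower-bound idea of making the learner produce sources whose mixtures later hide the target. Its results concern deterministic labels at adversarial inputs, and ours do not imply them. Our tag correction is related to its unbiased weight for disclosure on replay rounds. Here the learner creates the disclosure, pays for it, and reduces its rate over time.

**Recursive estimation and watermarking.** Kanabar & Gastpar (2026a) give minimax bounds when the synthetic source is the previous estimate. Barzilai & Shamir (2025) and Wang et al. (2026) prove convergence for prescribed retraining schemes. Our lower bounds apply to all learners in the deployment class and rely on unknown, target-dependent mixture weights. Watermarks are an established way to recognize generated data (Kirchenbauer et al., 2023). Kanabar & Gastpar (2026b) analyze a given detector and also propose *masking*, which distorts a released estimate to help later estimation. Our displacements and tags share that motivation. They serve to distinguish earlier models from one another.

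**Techniques.** The stage lengths resemble the geometric grids of batched bandits (Perchet et al., 2016), although our model places no limit on the number of updates. The determinant in Appendix D is the potential familiar from linear bandits (Abbasi-Yadkori et al., 2011), used here by the adversary. Estimation over local nets is classical; see Yang & Barron (1999).

## 6 Conclusion

With hidden adversarial replay, no fixed fraction of real data below one preserves logarithmic loss in a regular finite-dimensional deployment family. For transversal pairs, the exponent lies between $1/(m+4)$ and $1/(m+2)$, and it equals the latter for flat pairs. Tags emitted at a vanishing rate remove the polynomial cost for the classes in Corollary 4.2. We have not determined the exponent of individual curved families, or whether tags can reduce $\log^2T$ to $\log T$.

## A Upper Bound from Spare Directions

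In the appendices, $c$ and $C$ may change from line to line, and $T$ is sufficiently large except in Theorem 4.1. We write $z^*=g(\theta^*)$ for the target parameter. Every learner deploys its first model on round one and discards $Y_1$.

We use two inequalities for the average $\bar X$ of $n$ martingale differences $X_i$.

- In fixed dimension and for $k\ge2$, $\|\bar X\|_{L^k}\le Ck\,n^{-1/2}\max_i\|X_i\|_{L^k}$ (Burkholder, 1973).
- If $|X_i|\le R$ and the conditional variances are at most $v$, then $\mathbb P(|\bar X|>x)\le2\exp(-nx^2/(2v+2Rx/3))$ (Freedman, 1975).

We now prove Theorem 3.1(i).

**The learner.** Put $B=T^{1/(m+2)}$ and $\beta_j=B^{-j/2}$. Stage $j\le m+1$ lasts $\lceil B^j\rceil$ rounds, and stage $m+2$ fills the horizon. The learner deploys one parameter $a_j$ throughout stage $j$. It starts with $a_1=z^\circ$, which is any fixed point of $Z$ when $m=0$.

Let $V_j=\operatorname{span}\{a_i-a_{i+1}:i<j\}$, and let $\bar\tau_j$ be the average of $\tau$ in stage $j$. By (R1), whichever sources are selected,

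$$X_j:=\frac{\bar\tau_j-(1-\rho)a_1}{\rho}\in z^*+N_j+V_j, \tag{2}$$

where $\rho N_j$ is an average of martingale differences.

Let $\hat\theta_j$ minimize $\operatorname{dist}(X_j-g(\theta),V_j)$. The minimum is over $\Theta$ for $j=1$, and over $\Theta'=\{\theta\in\Theta:\|\theta-\hat\theta_1\|\le B^{-1/4}\}$ for $j\ge2$. Write $\hat z_j=g(\hat\theta_j)$.

Let $\Pi$ project onto the $m$-dimensional space $(\operatorname{range}\dot g(\hat\theta_1))^\perp$. If $m\ge1$, transversality and compactness give $\|\Pi(z^\circ-\hat z_1)\|\ge c$. Choose an orthonormal basis $u_1,\dots,u_m$ of that space, with $u_1$ along this vector. Set $u_{m+1}=u_{m+2}=0$ and

$$a_j=\hat z_{j-1}+\beta_{j-1}u_j\qquad(2\le j\le m+2).$$

**Estimation error.** All deployments lie in a fixed compact subset of $Z$. By (R1) and Burkholder's inequality, each moment of $W=1+\max_{j\le m+1}\|N_j\|/\beta_j$ is bounded independently of $T$. Hence the event $E=\{W\le B^{1/(8m+8)}\}$ has probability at least $1-C/T$. We claim that, on $E$,

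$$\|\hat z_j-z^*\|\le CW^j\beta_j\qquad(1\le j\le m+1). \tag{3}$$

For $j=1$ the error is at most $2\|N_1\|$. This also gives $\theta^*\in\Theta'$. Since $g$ is $C^2$ and bi-Lipschitz,

$$\|\Pi(g(\theta)-g(\theta'))\|\le CB^{-1/4}\|g(\theta)-g(\theta')\|\qquad(\theta,\theta'\in\Theta'). \tag{4}$$

Let $j\ge2$ and assume (3) for smaller indices. The vectors $v_i=(a_i-a_{i+1})/\beta_{i-1}$, $i<j$, span $V_j$ and have norm at most $CW^{j-1}$. By (4),

$$\Pi v_1=\Pi(z^\circ-\hat z_1)+O(B^{-1/2}),\qquad \Pi v_i=u_i+O(B^{-1/8})\quad(2\le i<j).$$

Because $j-1\le m$, the matrix with these columns has smallest singular value at least $c$. Thus $\|v\|\le CW^{j-1}\|\Pi v\|$ for all $v\in V_j$.

By (2) and the choice of $\hat\theta_j$, the error $x=\hat z_j-z^*$ equals $v+y$ with $v\in V_j$ and $\|y\|\le2W\beta_j$. Applying (4) again,

$$\|x\|\le CW^{j-1}(\|\Pi x\|+\|y\|)\le CB^{-1/8}\|x\|+CW^j\beta_j .$$

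This proves (3).

**Total loss.** Stage one costs $O(B)$. On $E$, (R2) bounds the loss of stage $j\ge2$ by $CB^jW^{2j-2}\beta_{j-1}^2=CBW^{2j-2}$. Off $E$, the total loss is at most $CT$. Taking expectations gives $O(B)$. □

## B Hiding the Target in Earlier Deployments

Both lower bounds use the following construction. Fix a learner, write $Q_t=F_{z_t}$, and let $B$ be large.

### B.1 The target prior

Fix 100 distinct interior points of $\Theta$ whose images lie in $U$. For some $c_0\in(0,1)$, the balls of radius $c_0$ around these images are disjoint. The first deployment precedes all data, so one of the points, denoted $\theta_0$, satisfies

$$\mathbb P(\|z_1-g(\theta_0)\|<c_0)\le0.01. \tag{5}$$

Take scales $r_1,\dots,r_\Lambda$ with $r_{l+1}\le r_l/2$ and $r_1$ sufficiently small. Before the interaction, draw $\xi_1,\dots,\xi_\Lambda$ independently and uniformly from the unit ball of $\mathbb R^d$. Set

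$$\theta_l=\theta_{l-1}+r_l\xi_l,\qquad\theta^*=\theta_\Lambda,\qquad G=\dot g(\theta_0).$$

Then $\|\theta^*-\theta_l\|\le2r_{l+1}$ for $l<\Lambda$. For $\theta,\theta'$ within $2r_1$ of $\theta_0$,

$$\|g(\theta)-g(\theta')-G(\theta-\theta')\|\le Cr_1\|\theta-\theta'\|. \tag{6}$$

We need a small-ball bound. If a measurable set meets each line in a fixed direction in a set of diameter at most $\eta$, then by Fubini's theorem it contains $\xi_l$ with probability at most $C\eta$. In particular, let $M$ be a seminorm with $\psi=\max_{\|u\|=1}M(Gu)>0$. Using a maximizing direction, for every fixed $x$,

$$\mathbb P\big(M(x+r_lG\xi_l)\le\eta\psi r_l\big)\le C\eta. \tag{7}$$

### B.2 Actual and reference feedback

From round two on, the adversary works in blocks. For each block it chooses a proxy $\theta'$ for the target, at most $N$ pairs $(a_i,a_i')$ of earlier deployments, and coefficients $c_i$. We call $e_i=a_i-a_i'$ an *edge*.

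Let $\bar F$ be the uniform mixture over the list $z_1,a_1,a_1',a_2,a_2',\dots$. Starting from this mixture, the adversary moves weight $\rho c_i/(1-\rho)$ from $a_i$ to $a_i'$. This is legal if

$$|c_i|\le\frac{1-\rho}{2N+1}\qquad\text{for all }i. \tag{8}$$

We compare the resulting feedback law with a reference law:

$$F^{\rm act}=\rho F_{z^*}+(1-\rho)\bar F-\rho\sum_ic_i(F_{a_i}-F_{a_i'}),\qquad F^{\rm ref}=\rho F_{g(\theta')}+(1-\rho)\bar F .$$

Let $\omega_i=\max\{\|a_i-z^*\|,\|a_i'-z^*\|\}$. Set $\kappa=0$ for a flat pair. Otherwise set $\kappa=1$ and require all edge endpoints to lie in $U$. Define

$$\Delta=\Big\|G(\theta^*-\theta')-\sum_ic_ie_i\Big\|+r_1\|\theta^*-\theta'\|+\kappa\sum_i|c_i|\,\|e_i\|\,\omega_i .$$

Write $\|h\|_*^2=\int h^2/f_{g(\theta')}\,d\mu$. Condition (R3), Taylor's formula, and Minkowski's inequality give $\|\langle\nabla f_{z^*},v\rangle\|_*\le C\|v\|$ and

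$$\|f_a-f_{a'}-\langle\nabla f_{z^*},a-a'\rangle\|_*\le C\kappa\|a-a'\|\max\{\|a-z^*\|,\|a'-z^*\|\}.$$

Apply this to each edge and to the pair $(z^*,g(\theta'))$, and use (6). Since $F^{\rm ref}\ge\rho F_{g(\theta')}$,

$$\mathrm{KL}(F^{\rm act}\|F^{\rm ref})\le\chi^2(F^{\rm act}\|F^{\rm ref})\le C\Delta^2. \tag{9}$$

There are two kinds of block.

- A **probe at level $l<\Lambda$** has proxy $\theta_l$ and a radius $w$ with $2\|z^*-g(\theta_l)\|\le w\le1$. It lasts $\lceil B/w^2\rceil$ rounds. It *returns* the first deployment of the block that lies within $w$ of $g(\theta_l)$, and *fails* if there is none.
- A **final block at level $l\ge1$** has a unit direction $u\in\mathbb R^d$ and proxy $\theta^*-r_l\langle\xi_l,u\rangle u$. It lasts $\lceil B/r_l^2\rceil$ rounds.

A *plan* runs blocks at strictly increasing levels. It ends with a failed probe, with a final block, or by *giving up*. The decision to run a level-$l$ probe, its radius, and its edges may depend only on the transcript and $\xi_1,\dots,\xi_l$. For a level-$l$ final block, the decision, direction, and edges may depend only on the transcript and $\xi_1,\dots,\xi_{l-1}$. Coefficients may depend on all of $\xi$.

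The *reference experiment* uses $F_{g(\theta_0)}$ on round one and $F^{\rm ref}$ in each block. After the plan ends, both experiments use the true protocol with $S_t=1$. Coefficients do not enter $F^{\rm ref}$. In the reference experiment, the variables $\xi_k$ with $k>l$ are therefore independent of the history through a level-$l$ probe.

**Lemma B.1.** *There are $c',c''>0$, depending only on the pair, such that the following holds for small $r_1$. Suppose that on every path a plan fits in the horizon, satisfies (8), and has $\sum n\Delta^2\le c'$, where the sum is over blocks and $n$ is the block length. Suppose also that it gives up with reference probability at most $0.1$. Then the learner has expected loss at least $c''B$ against some fixed target and legal adversary.*

*Proof.* In a failed probe, every deployment is at distance at least $w/2$ from $z^*$. By (R2), the loss is at least $cB$.

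In a final block of the reference experiment, the deployments depend on $\xi_l$ only through its component orthogonal to $u$. Since $g$ is bi-Lipschitz, the small-ball bound gives $\mathbb P(\|z_t-z^*\|<\eta r_l)\le C\eta$ on each round, conditionally on the history before the block. Fix $\eta$ small. By Markov's inequality, with probability at least $0.99$ at least half of these rounds have error at least $\eta r_l$. The loss is then at least $cB$.

Thus $L_T\ge cB$ has reference probability at least $0.89$. By (9), (R2), and the chain rule, the divergence between the actual and reference laws of $\xi$, the seed, and the transcript is at most $C(r_1^2+c')$. For small $r_1$ and $c'$, Pinsker's inequality gives $L_T\ge cB$ actual probability at least $1/2$. Averaging yields a fixed value of $\xi$, and hence a fixed target and adversary, with expected loss at least $cB/2$. □

## C Lower Bound for Flat Families

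We prove Theorem 3.1(ii). Choose a small constant $\eta\le c_0$, and then a constant $\sigma$ that is sufficiently small relative to $\eta$. In this appendix, $C$ does not depend on $\eta$, $\sigma$, or $\rho$. Set

$$\Lambda=N=m+1,\qquad\psi_0=\sigma/\sqrt B,\qquad r_l=(\sigma\psi_0)^l\quad(l\ge0).$$

**The plan.** Let $a_{-1}=z_1$, and let $a_l$ be the deployment returned at level $l$. Put $e_l=a_l-a_{l-1}$, $V_l=\operatorname{span}(e_0,\dots,e_l)$, and $V_{-1}=\{0\}$. Define

$$\varphi_0=1,\qquad\varphi_l=\max_{\|u\|=1}\operatorname{dist}(Gu,V_{l-1})\ \ (l\ge1),\qquad s_l=\eta\varphi_lr_l .$$

At levels $l=0,1,\dots$, proceed as follows.

1. If $\varphi_l\le\psi_0$ or $l=m+1$, run the final block in a direction $u$ with $\operatorname{dist}(Gu,V_{l-1})\le\psi_0$.
2. Otherwise, give up if $\operatorname{dist}(g(\theta_l)-a_{l-1},V_{l-1})<s_l$.
3. Otherwise, run a probe of radius $s_l/2$.

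In each block, choose the coefficients so that $\sum_{i<l}c_ie_i$ is the orthogonal projection of $G(\theta^*-\theta')$ onto $V_{l-1}$.

At a probe we have $r_{l+1}\le(\sigma/\eta)s_l$. Hence its radius is admissible, and the $s_l$ decrease. Returned deployments satisfy

$$\operatorname{dist}(e_i,V_{i-1})\ge s_i/2\quad(i\ge0),\qquad\|e_j\|\le\tfrac12(s_j+s_{j-1})+Cr_j\le2s_{j-1}\quad(j\ge1). \tag{10}$$

If level $m+1$ is reached, then $\dim V_m=m+1$. This space meets the $d$-dimensional range of $G$ nontrivially, so the direction in step 1 exists.

**Legality.** Let $x=\theta^*-\theta'$ in a level-$l$ block with $l\ge1$, so that $\|x\|\le r_l$. Take the inner product of $\sum_jc_je_j$ with a unit vector of $V_i$ orthogonal to $V_{i-1}$. By (10),

$$|c_i|\,s_i/2\le C\varphi_i\|x\|+2s_i\sum_{j>i}|c_j| .$$

Backward induction on $i$ gives

$$|c_i|\le\frac{C\|x\|}{\eta r_{l-1}}\le\frac{C\sigma^2}{\eta\sqrt B}.$$

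Thus (8) holds whenever $1-\rho\ge C/\sqrt B$.

**Information and probability.** In a probe, $r_1\le\psi_0<\varphi_l$, so $\Delta\le C\varphi_lr_{l+1}$ and $n\Delta^2\le C\sigma^4/\eta^2$. In the final block, $\Delta\le C\psi_0r_l$ and $n\Delta^2\le C\sigma^2$. The sum is at most $c'$ for small $\sigma$.

By (5), the plan gives up at level zero with probability at most $0.01$. At a level $l\ge1$ that reaches step 2, (6) gives

$$g(\theta_l)=g(\theta_{l-1})+r_lG\xi_l+O(\sigma\varphi_lr_l).$$

Apply (7) with $M=\operatorname{dist}(\cdot,V_{l-1})$. The reference probability of giving up at this level is at most $C(\eta+\sigma)$. The total is at most $0.1$ for small $\eta$.

**Horizon.** Every block has at most $CB/r_{m+1}^2=C\sigma^{-4(m+1)}B^{m+2}$ rounds. The plan therefore fits when $B$ is a small constant times $T^{1/(m+2)}$. Lemma B.1 completes the proof. Only legality involved $\rho$, which also proves the uniformity claimed in Remark 3.1. □

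## D Lower Bound for Curved Families

We prove Theorem 3.3. Fix an even integer $q\ge6$ and set

$$K=B^{1/q},\qquad r_l=B^{-1}K^{-l}\ \ (l\ge0),\qquad\psi_0=\frac1{K\sqrt B},$$

$$p=q/2+3,\qquad l_{\max}=4+(q+8)m/2,\qquad\Lambda=N=l_{\max}+p+2 .$$

Note that $r_1\le\psi_0/K$. We also fix a small constant $\eta$ and a large constant $A$. Constants may depend on $q$, but not on $B$.

### D.1 The plan

Each stored edge $e_i$ has a normalizer $b_i>0$. Put

$$v_i=e_i/b_i,\qquad S=\sum_iv_iv_i^\top,\qquad M(x)^2=x^\top(I+S)^{-1}x,\qquad\psi=\max_{\|u\|=1}M(Gu).$$

Initially there are no edges. The plan runs in phases, during which these quantities are fixed. Adding edges can only decrease $\psi$, and always $\psi\le\|G\|$. The first phase starts at level $0$. A phase starting at level $l$ proceeds as follows.

1. If $\psi\le\psi_0$, run the final block at level $l+1$ in any direction.
2. Otherwise, if $S$ has at least $m+1$ eigenvalues that are at least one, choose a unit $u$ such that $Gu$ lies in the span of their eigenvectors. Run the final block at level $l+1$ in direction $u$.
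3. Otherwise, run probes at levels $k=l,l+1,\dots$ with radii $w_k=K\sqrt B\,\psi r_k$, returning deployments $a_k$. Stop at the first $k>l$ with
$$M(a_k-a_{k-1})\ge\eta\psi r_{l+1}/p. \tag{11}$$
Give up if no $k\le l+p$ qualifies. If one does, store the edge $e=a_k-a_{k-1}$ with normalizer
$$b=\max\{A\psi r_{k+2},\ BK^3r_k\|e\|\},$$
and start the next phase at level $k+1$.

The first term of $b$ ensures legal mixture weights. The second controls curvature.

In step 3 we have $r_k\le w_k\le CK/\sqrt B$. The radii are therefore admissible, and returned deployments lie in $U$. Both $\|e\|$ and its endpoint distance $\omega$ are at most $Cw_{k-1}=CK^2\sqrt B\,\psi r_k$. Hence every stored edge satisfies

$$\|v_i\|\le CK^4\sqrt B,\qquad\|e_i\|\,\omega_i/b_i\le C\psi_0. \tag{12}$$

### D.2 The plan ends within the available levels

We claim that a phase starting at level $l\le\Lambda$ has

$$\det(I+S)\ge cK^{2l-8}. \tag{13}$$

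This holds initially. Suppose a phase starting at $l$ stores $v=e/b$, and the next phase starts at $l'=k+1$.

If $b=BK^3r_k\|e\|$, then $\|v\|=K^{k-3}$. The new determinant is at least $\|v\|^2=K^{2l'-8}$.

If $b=A\psi r_{k+2}$, the matrix determinant lemma and (11) show that the determinant is multiplied by

$$1+M(v)^2\ge\Big(\frac{\eta\,r_{l+1}}{pA\,r_{k+2}}\Big)^2=\Big(\frac{\eta}{pA}\Big)^2K^{2(l'-l)} .$$

At most $\Lambda$ constant factors are lost, which proves (13).

A phase that reaches step 3 has at most $m$ eigenvalues that are at least one. By (12), its determinant is at most $C(K^8B)^m=CK^{(q+8)m}$. For large $K$, comparison with (13) gives $l\le l_{\max}$. By induction, every probe has level at most $\Lambda-2$, and the final block has level at most $\Lambda$.

### D.3 Legality and information

Let $x=G(\theta^*-\theta')$. In steps 1 and 3, put $y=(I+S)^{-1}x$ and $\gamma_i=\langle v_i,y\rangle$. In step 2, put $y=0$ and $\gamma_i=\langle v_i,S^+x\rangle$, where $S^+$ is the pseudoinverse. In all cases,

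$$x=y+\sum_i\gamma_iv_i,\qquad\|y\|^2+\sum_i\gamma_i^2\le2M(x)^2\le2\psi^2\|\theta^*-\theta'\|^2 .$$

For step 2, this uses $1/\lambda\le2/(1+\lambda)$ for eigenvalues $\lambda\ge1$. Take $c_i=\gamma_i/b_i$.

If edge $i$ was stored at level $k$, every later block has $\|\theta^*-\theta'\|\le2r_{k+2}$. Since $\psi$ has not increased, $b_i\ge A\psi r_{k+2}$. Hence $|c_i|\le3/A$, and (8) holds for large $A$.

By (12),

$$\Delta\le\|y\|+C\psi_0\|\theta^*-\theta'\|.$$

In a level-$k$ probe, this gives $\Delta\le C\psi r_{k+1}$ and $n\Delta^2\le CK^{-4}$. In either kind of final block, it gives $\Delta\le C\psi_0r_{l+1}$ and $n\Delta^2\le CK^{-2}$. The sum over blocks tends to zero.

### D.4 The probability of giving up

Suppose a phase starting at level $l$ gives up. Summing the reverse of (11) gives $M(a_{l+p}-a_l)\le\eta\psi r_{l+1}$. By (6),

$$M\big(a_{l+p}-g(\theta_l)-r_{l+1}G\xi_{l+1}\big)\le w_{l+p}+2\psi r_{l+2}+Cr_1r_{l+1}\le C\psi r_{l+1}/K .$$

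For large $K$, it follows that

$$M\big(g(\theta_l)-a_l+r_{l+1}G\xi_{l+1}\big)\le2\eta\psi r_{l+1}.$$

In the reference experiment, $\xi_{l+1}$ is independent of the history that determines $M$, $\theta_l$, $a_l$, and whether a phase starts at $l$. By (7) and a union bound over $l$, the plan gives up with probability at most $C\Lambda\eta$, where $C$ depends only on $d$. This is at most $0.1$ for small $\eta$.

Finally, the plan uses at most

$$CB/r_\Lambda^2=CB^{\,m+4+(8m+18)/q}$$

rounds. Choose $q$ large in terms of $\varepsilon$, and then choose $B$ so that this quantity equals $T$. Lemma B.1 proves the theorem. □

## E Exploiting Curvature in the Gaussian Family

We prove Proposition 3.4. Put

$$B=T^{d/(4d-1)},\qquad\gamma=B^{1/(2d)},\qquad w=\gamma/\sqrt B,\qquad\epsilon_i=\gamma^{1-i}/B\quad(0\le i\le d).$$

Then $\epsilon_0=w/\sqrt B$, $\epsilon_d=\epsilon_0/\sqrt B=\epsilon_0^2/w$, and $T\epsilon_d^2=B$. In this appendix, $\lesssim$ hides fixed powers of $\log T$, and $\mathbf e_1,\mathbf e_2$ are coordinate vectors.

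**Polynomial statistics.** Every polynomial $h(z)$ has an unbiased estimator under $N(z,I_d)$, obtained by replacing monomials with Hermite polynomials. If the degree, coefficients, and mean are bounded, its $L^k$ norm is at most $k^C$ for $k\ge2$. Apply Burkholder's inequality with $k\asymp\log T$. With probability at least $1-T^{-2}$, a stage of $n$ rounds estimates

$$\rho h(z^*)+(1-\rho)\sum_s\bar\lambda_sh(z_s) \tag{14}$$

with error $\lesssim n^{-1/2}$. Here $\bar\lambda$ gives the empirical source frequencies in that stage.

We use a bounded number of such estimates and work on the event that they all succeed. All deployments are projected onto the ball of radius 3. This has no effect on the success event, and it bounds the expected loss off that event by $O(1)$.

**The first two models.** Deploy $a_1=3\mathbf e_1$ for $\lceil B\rceil$ rounds. This gives an estimate $\hat z_1$ in the unit ball with error $\lesssim B^{-1/2}$, which is $o(w)$. Set $a_2=\hat z_1+w\mathbf e_1$ and

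$$\phi(z)=z+(a_2-a_1)\left(\frac{\langle z-a_2,\mathbf e_1\rangle}{\langle a_1-a_2,\mathbf e_1\rangle}\right)^{12}.$$

Then $\phi(a_1)=a_2$. Within distance $2w$ of $a_2$, we have $\|\phi(z)-z\|\le Cw^{12}\le CT^{-1/2}$. The target and all later deployments lie in that ball, by the error bounds below. By using the polynomials $\phi$ and $\|\phi\|^2$, the learner can therefore estimate (14) for $h(z)=z$ and $h(z)=\|z\|^2$ as though every replay of $a_1$ were a replay of $a_2$.

Deploy $a_2$ for $\lceil\epsilon_0^{-2}\rceil$ rounds, at cost $O(B)$. This gives $\hat z_2$ with $\|\hat z_2-z^*\|\le L\epsilon_0$, where $L\ge1$ is a known power of $\log T$.

**Merging the second model with the third.** Set

$$b_1=\hat z_2+4L\epsilon_0\mathbf e_2,\qquad u=\frac{a_2-b_1}{\|a_2-b_1\|},\qquad h(z)=z-u\,\frac{\|z-b_1\|^2}{\|a_2-b_1\|}.$$

Here $u=\mathbf e_1+o(1)$ and $\|a_2-b_1\|=(1+o(1))w$. Let $\Pi$ project onto $u^\perp$. We have $h(a_2)=b_1$ and $\Pi h(z)=\Pi z$. Also $\|h(z)-z\|\lesssim\epsilon_d$ whenever $\|z-b_1\|\lesssim\epsilon_0$.

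Choose an orthonormal basis $u_1,\dots,u_{d-1}$ of $u^\perp$ with $u_1$ along $\Pi\mathbf e_2$. Set $u_d=u_{d+1}=0$.

**The remaining models.** For $i=1,\dots,d$, deploy $b_i$ for $\lceil B/\epsilon_{i-1}^2\rceil$ rounds. The map $h$ is a linear combination of $1$, $z$, and $\|z\|^2$ with coefficients $O(1/w)$. Its mean (14) is therefore estimated with error $\lesssim\epsilon_{i-1}/(w\sqrt B)=\epsilon_i$. Subtracting $(1-\rho)b_1$ and dividing by $\rho$ gives

$$X_i\in z^*+N_i+V_i,\qquad V_i=\operatorname{span}\{b_j-b_{j+1}:j<i\},\qquad\|N_i\|\lesssim\epsilon_i .$$

Since $\Pi h(z)=\Pi z$, we also have $\|\Pi N_1\|\lesssim\epsilon_0/\sqrt B=\epsilon_d$. Thus $z^*$ is within distance $\lesssim\epsilon_d$ of a point $y^*$ on the known line $X_1+\mathbb Ru$. Let $\hat y_i$ minimize $\operatorname{dist}(X_i-y,V_i)$ over this line, and set

$$b_{i+1}=\hat y_i+\epsilon_iu_{i+1}.$$

We show by induction that $\|\hat y_i-z^*\|\lesssim\epsilon_i$. This holds for $\hat y_1=X_1$. Given the earlier bounds, the vectors $v_j=(b_j-b_{j+1})/\epsilon_{j-1}$, $j<i$, have norm $\lesssim1$. Moreover,

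$$\langle v_1,u_1\rangle\ge4L\|\Pi\mathbf e_2\|-L-o(1)\ge1,\qquad\Pi v_j=u_j-\gamma^{-1}u_{j+1}\quad(j\ge2).$$

Their coordinates along $u_1,\dots,u_{i-1}$ form a triangular matrix with diagonal at least one and entries $\lesssim1$. Hence $\|v\|\lesssim\|\Pi v\|$ on $V_i$. The vector $\hat y_i-y^*$ is annihilated by $\Pi$ and lies within distance $\lesssim\epsilon_i$ of $V_i$. Its norm is therefore $\lesssim\epsilon_i$, which completes the induction.

Each stage costs $\lesssim B$. Deploying $b_{d+1}$ for the rest of the horizon costs $\lesssim T\epsilon_d^2=B$. □

## F Proofs for Tagged Models

### F.1 Proof of Theorem 4.1

First suppose the tags are new symbols. By (1), $\mathcal P$ has diameter at most $\epsilon_0$. Start from any $P_0\in\mathcal P$. In epoch $j$, deploy $\widetilde P_j=(1-\alpha_j)P_j+\alpha_j\delta_{\perp_j}$. Since $\alpha_j=\epsilon_j^2/(4b)\le1/2$,

$$\mathrm{KL}(P^*\|\widetilde P_j)\le b\|p_j-p^*\|^2+2\alpha_j. \tag{15}$$

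Epoch $j<J$ lasts $n_j=\lceil C_b(H(\epsilon_j)+\log T)/(\rho\epsilon_j)^2\rceil$ rounds, unless the horizon ends first. Epoch $J$ fills any remaining time.

Suppose $\|p_s-p^*\|\le\epsilon_s$ for all $s\le j$. Take an $\epsilon_j/4$-net of $\{p\in\mathcal P:\|p-p_j\|\le\epsilon_j\}$ as in the definition of $H$. For each $p$ in the net, put $h=p-p_j$ and define

$$\Psi_p(y)=h(y)-\langle p_j,h\rangle\quad(y\in\mathcal Y),\qquad\Psi_p(\perp_s)=-\frac{1-\alpha_s}{\alpha_s}\langle p_s-p_j,h\rangle\quad(s\le j).$$

This statistic has mean zero under *every* available source $\widetilde P_s$. Its conditional mean under the feedback is therefore $\rho\langle p^*-p_j,h\rangle$, whatever the adversary does.

Since $|\langle p_s-p_j,h\rangle|\le2\epsilon_s\epsilon_j$, we have $|\Psi_p|\le8b$. Under the target or any source, ordinary outputs contribute at most $4b\epsilon_j^2$ to its second moment. A tag contributes at most $4\epsilon_s^2\epsilon_j^2/\alpha_s=16b\epsilon_j^2$. By Freedman's inequality and a union bound, with probability at least $1-T^{-2}$ every epoch average $\bar\Psi_p$ is within $\rho\epsilon_j^2/32$ of its mean. In that case,

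$$\Big|\tfrac2\rho\bar\Psi_p-\|p-p_j\|^2-\big(\|p^*-p_j\|^2-\|p^*-p\|^2\big)\Big|\le\epsilon_j^2/16 .$$

Let $p_{j+1}$ maximize $\frac2\rho\bar\Psi_p-\|p-p_j\|^2$ over the net. Then

$$\|p_{j+1}-p^*\|^2\le\epsilon_j^2/16+\epsilon_j^2/8\le\epsilon_{j+1}^2 .$$

All completed epochs succeed with probability at least $1-1/T$. On that event, (15) bounds the loss by $C_b(1+T\epsilon_J^2+\sum_{j<J}n_j\epsilon_j^2)$. On its complement, (15) bounds it by $C_bT$. This proves the stated inequality.

If $\mathcal Y$ is infinite, choose $J+1$ points of total $\nu$-mass at most $1/(bT^2)$, and treat observations at these points as tags. This run can be coupled with a run that uses new symbols until an ordinary draw hits one of the points. That happens with probability at most $1/T$. Inequality (15) still holds, so the bound changes by at most $C_b$. □

### F.2 Proof of Corollary 4.2

For (i), enclose the natural parameters of $\mathcal P$ in a polytope inside the natural parameter space. Let $\nu$ be the uniform mixture of the distributions at its vertices. Convexity of the exponential gives $p_\theta\le C$, and hence $\|\nabla_\theta p_\theta(y)\|\le C(1+\|\tau(y)\|)$. Since $\tau\in L^2(\nu)$, the map $\theta\mapsto p_\theta$ is Lipschitz into $L^2(\nu)$.

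Conversely, $g(\theta)-g(\theta')=\int\tau\,(p_\theta-p_{\theta'})\,d\nu$. By Cauchy–Schwarz, the map is bi-Lipschitz. Thus $H$ is bounded, and (R2) gives (1). Take $J=\lceil\log_4T\rceil$.

For (ii), condition (1) follows from $\mathrm{KL}\le\chi^2$, and we can take $H(\epsilon)=O(\epsilon^{-s})$. Choosing $\epsilon_J\asymp T^{-1/(s+2)}$ gives the upper bound.

For the lower bound, we use the following result of Yang & Barron (1999). For densities bounded away from zero and infinity with $L^2$ metric entropy $\Theta(\epsilon^{-s})$, the minimax KL risk from $T$ independent samples is $\Theta(T^{-2/(s+2)})$. Such samples can simulate the adversary that always chooses $S_t=1$. By convexity, the estimator $T^{-1}\sum_tQ_t$ then has risk at most $\mathbb EL_T/T$, and moving its tag mass back to $\mathcal Y$ cannot increase that risk. Hence every learner has worst-case loss $\Omega(T^{s/(s+2)})$. □
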